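# A Short Proof of Linear Convergence for Divergence-Regularized Discounted Aggregation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives an elementary proof of the main convergence theorem for Divergence-Regularized Discounted Aggregation (DRDA), the learning dynamic of Lu, Zhu, and Zhao (2025) for partially observable stochastic games (POSGs). The theorem asserts that, under local $\lambda$-hypomonotonicity and regularization $\epsilon>\lambda$, an energy function decays with exponent $2(1-\lambda/\epsilon)$. Our proof consists of one derivative and one integral estimate, and needs no Fenchel coupling, strong convexity theorem, or envelope theorem. It also repairs the original argument, whose energy function does not satisfy the stated inequality. One further estimate gives the optimal exponent $2-\lambda/\epsilon$ for every $\epsilon>\lambda/2$. A separate short argument recovers the Nash equilibrium guarantees of DRDA without their uniqueness assumptions.

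## 1 INTRODUCTION

Discounting past payoffs is a classical way to stabilize regularized learning in games (Leslie & Collins, 2005). Lu et al. (2025) bring this idea to multiplayer POSGs by aggregating advantage values at every decision point. Their central result (Theorem 2 there) is that a single round of the resulting dynamic, DRDA, converges linearly in any invariant hypomonotone region around a rest point. Following Perolat et al. (2021), they then update the base policy between rounds to approach Nash equilibrium (NE).

Several earlier analyses are close to this result. Gao & Pavel (2021) prove convergence in $\lambda$-hypomonotone normal-form games when $\epsilon>\lambda$. Gao & Pavel (2022) obtain the exponent $1-\lambda/\epsilon$ for a Bregman divergence, which is half of the one required here. Leonardos et al. (2021, Lemma 4.2) show that, along smooth Q-learning, the derivative of the Kullback–Leibler (KL) divergence is a payoff term minus a multiple of the symmetrized divergence. The first step of our proof is their identity, which we rederive. For policy-independent payoffs, the dynamic is an explicitly solvable Fisher–Rao flow, and the asymptotic exponent $2$ is known (Domingo-Enrich & Pooladian, 2023).

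The proof of Lu et al. (2025) combines the strong convexity of the KL divergence, a lower bound on Fenchel couplings (Mertikopoulos & Zhou, 2019), and the envelope theorem. Its last estimate uses that lower bound where an upper bound is needed, and the resulting inequality is false for their energy function (Section 5.1). We know of no earlier complete proof with the stated exponent.

The contributions of this paper are as follows:

- We prove the convergence theorem, including its differential inequality and its constant, by one-variable calculus (Theorem 1). The energy is $De^{2c\sqrt D}$, where $D$ is a KL divergence and $c$ is an explicit constant. Compactness is not needed.
- We obtain the best possible threshold and exponent from the same proof (Proposition 1 and Section 5.2).
- Independently, we prove the NE guarantees in Theorems 3 and 4 of Lu et al. (2025) without assuming that rest points are unique (Theorem 2). They left the removal of this assumption open.

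The proof of the main theorem is contained in Appendices A.1–A.3 and uses nothing from the other two items.

## 2 PRELIMINARIES

### 2.1 PARTIALLY OBSERVABLE STOCHASTIC GAME

A POSG has $n$ players and finitely many states, observations, and actions. At each step the players act simultaneously, the state moves at random, and each player receives a reward and an observation. Either the horizon $T$ is finite and $\gamma=1$, or $T=\infty$ and the discount factor satisfies $\gamma<1$.

A *history* $h$ records all states, observations, and actions so far. An *information set* $I$ of a player consists of the histories that share one sequence of that player's observations and actions. We discard information sets that no policy can reach.

As in Lu et al. (2025), equivalent information sets are identified as one *decision point* $x$, and there are finitely many decision points. The symbol $x$ also specifies its owner. A joint policy $\pi$ assigns a distribution $\pi(x,\cdot)\in\Delta(\mathcal A)$ to every $x$.

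### 2.2 BASIC CONCEPTS & NOTATIONS

**Utility & NashConv.** Let $u^i(\pi)$ be the expected discounted return of player $i$. Set $\mathrm{NashConv}(\pi)=\sum_i\max_{\mu^i}\{u^i(\mu^i,\pi^{-i})-u^i(\pi)\}$. This quantity vanishes exactly when $\pi$ is an NE.

**Advantage value.** Let $V^i_\pi(h)$ be the expected discounted return of player $i$ when play starts from $h$, and let $Q^i_\pi(h,a)$ be the same return when $i$ first plays $a$. Put $A^i_\pi=Q^i_\pi-V^i_\pi$. For a full-support policy $\pi$ and an information set $I$ of player $i$, define

$$v(\pi)(I,a)=\frac{\sum_{h\in I}\Pr(h\mid\pi)A^i_\pi(h,a)}{\sum_{h\in I}\Pr(h\mid\pi)}.\tag{1}$$

Any information set may represent its decision point, so equivalent ones share the value $v(\pi)(x,a)$. In a Markov game, for example, this value depends only on the current state.

**Inner product.** Fix weights $w_x>0$, and write

$$\langle f,g\rangle=\sum_{x,a}w_xf(x,a)g(x,a),\qquad \|f\|^2=\langle f,f\rangle.$$

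Lu et al. (2025) sum over histories, so for a finite horizon $w_x$ is the number of histories at $x$. For an infinite horizon that sum needs a normalization to be finite, such as counting each Markov state once. Our results hold for every choice of weights.

Logarithms and quotients of vectors are taken entrywise. If $p,q$ are policies and $g(x,a)$ does not depend on $a$, then $\langle q-p,g\rangle=0$.

## 3 DIVERGENCE-REGULARIZED DISCOUNTED AGGREGATION

We recall the two systems of Lu et al. (2025).

**Definition 1.** *Given $\epsilon>0$ and a full-support base policy $b$, **single-round DRDA** is the system*

$$\dot y_t=v(\pi_t)-y_t,\qquad \pi_t=\sigma(y_t),\tag{2}$$

*where $\sigma(y)(x,\cdot)$ maximizes $\sum_a\mu(a)y(x,a)-\epsilon D_{\mathrm{KL}}(\mu\,\|\,b(x,\cdot))$ over $\mu\in\Delta(\mathcal A)$. A **rest point** is a pair with $y_\epsilon=v(\pi_\epsilon)$ and $\pi_\epsilon=\sigma(y_\epsilon)$.*

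**Definition 2.** ***Multi-round DRDA** starts from a full-support policy $\pi^{(0)}$. For $l\ge1$, $\pi^{(l)}$ is the policy at a rest point of (2) with base policy $\pi^{(l-1)}$.*

The choice map has the usual softmax form. In particular, its values have full support.

**Lemma 1.** *We have $\sigma(y)(x,a)=b(x,a)e^{y(x,a)/\epsilon}/Z_x$, where $Z_x=\sum_{a'} b(x,a')e^{y(x,a')/\epsilon}$.*

## 4 THEORETICAL ANALYSIS

We first establish the convergence rate and then relate rest points to NE. Complete proofs appear in Appendix A.

### 4.1 CONVERGENCE OF SINGLE-ROUND DRDA

For full-support policies $p$ and $q$, define

$$D=\Big\langle p,\log\frac pq\Big\rangle,\qquad J=\Big\langle q-p,\log\frac qp\Big\rangle,\qquad c=\max_{x,a}\frac{\sqrt{2/w_x}}{p(x,a)}.\tag{3}$$

Thus $D$ is a weighted KL divergence, $J$ is its symmetrization, and $c$ does not depend on $q$.

**Lemma 2.** *We have $\|q-p\|^2\le\min\{J,2D\}$ and $2D\le(1+c\sqrt D)\,J$.*

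Both bounds come from writing $D$ and $J$ as integrals along the segment from $p$ to $q$. Such representations are classical (see Nishiyama & Sason, 2020).

**Definition 3.** *For $\lambda\ge0$, the game is **$\lambda$-hypomonotone** on a set of policies if all $p,q$ in that set satisfy*

$$\langle q-p,\,v(q)-v(p)\rangle\le\lambda\|q-p\|^2.\tag{4}$$

The next statement is Theorem 2 of Lu et al. (2025), with compactness of $\Omega$ dropped and the energy made explicit.

**Theorem 1.** *Let $(y_\epsilon,\pi_\epsilon)$ be a rest point of (2), and let $\Omega$ be a positively invariant set containing $y_\epsilon$. Suppose that the game is $\lambda$-hypomonotone on $\sigma(\Omega)$ and that $\epsilon>\lambda$. Take $p=\pi_\epsilon$ and $q=\sigma(y)$ in (3), and set*

$$\mathcal V(y)=D\,e^{2c\sqrt D}.$$

*Then $\mathcal V$ is non-negative and continuously differentiable, and it vanishes exactly when $\sigma(y)=\pi_\epsilon$. Every solution with $y_0\in\Omega$ satisfies, for all $t\ge0$,*

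$$\dot{\mathcal V}(y_t)\le-2\Big(1-\frac\lambda\epsilon\Big)\mathcal V(y_t),\qquad \|\pi_t-\pi_\epsilon\|^2\le2\,\mathcal V(y_0)\,e^{-2(1-\lambda/\epsilon)t}.$$

The proof first shows that $\dot D\le-(1-\lambda/\epsilon)J$. If $J\ge2D$ always held, $D$ itself would be the required energy. Lemma 2 shows that this bound fails by a factor of at most $1+c\sqrt D$, and differentiating $De^{2c\sqrt D}$ supplies exactly that factor. Rescaling a Lyapunov function is a standard device in stability theory (e.g., Praly & Wang, 1996). Here $\mathcal V\ge D$, so the exponent also applies to the squared policy distance.

The same proof gives better constants after one small change.

**Proposition 1.** *In Theorem 1, the condition $\epsilon>\lambda$ can be relaxed to $\epsilon>\lambda/2$, and the exponent $2(1-\lambda/\epsilon)$ can be replaced by $2-\lambda/\epsilon$.*

The extra factor of two is the known curvature of entropy along the simplex. Wang (2026) uses it to obtain sharp thresholds for affine logit systems.

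### 4.2 RELATIONSHIP TO NASH EQUILIBRIUM

Let $\beta^i_\pi(h)$ be the product defining $\Pr(h\mid\pi)$ with the action probabilities of player $i$ left out. The omitted factor is constant on each information set of $i$, so it cancels from (1), as observed by Srinivasan et al. (2018):

$$v(\pi)(I,a)=\frac{\sum_{h\in I}\beta^i_\pi(h)A^i_\pi(h,a)}{\sum_{h\in I}\beta^i_\pi(h)}.\tag{5}$$

For an arbitrary policy $\pi$, call $I$ *$\pi$-accessible* if this denominator is positive, and use (5) as the definition there.

The next identity is the performance difference lemma (Kakade & Langford, 2002), grouped by information sets as in counterfactual regret analysis (Zinkevich et al., 2007).

**Lemma 3.** *Let $I_k$ and $a_k$ be the information set and action of player $i$ at step $k$. Under any deviation $(\mu^i,\pi^{-i})$, every $I_k$ is almost surely $\pi$-accessible, and*

$$u^i(\mu^i,\pi^{-i})-u^i(\pi)=\mathbb E_{\mu^i,\pi^{-i}}\sum_{k<T}\gamma^k\,v(\pi)(I_k,a_k).$$

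An upper bound on the advantage value therefore bounds NashConv directly. This yields Theorems 3 and 4 of Lu et al. (2025) with no uniqueness assumption and no use of their generalized Nash distributions.

**Theorem 2.** *The following hold in every POSG.*

*(a) Suppose that $\pi$ plays only maximizers of $v(\pi)(I,\cdot)$ at each $\pi$-accessible $I$, as it does at a rest point of the $\epsilon=0$ system. Then $\pi$ is an NE.*

*(b) Every rest point of single-round DRDA satisfies $\mathrm{NashConv}(\pi_\epsilon)\le\epsilon n\log\mathcal K\sum_{k<T}\gamma^k$, where $\mathcal K=\max_{x,a}1/b(x,a)$.*

*(c) If the policies of multi-round DRDA converge, their limit is an NE.*

## 5 EXAMPLES

Both examples are normal-form games with two actions per player, unit weights, and a uniform base policy. In each, $y_\epsilon=0$ and the uniform policy $p$ form a rest point.

### 5.1 ZERO-REWARD GAME

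This example shows why the energy has to be changed. By the identity in Appendix A.1, the Fenchel coupling used by Lu et al. (2025) equals $\epsilon D$.

Take one player with zero rewards, so that $v\equiv0$ and $\lambda=0$. Let $y_0=(\epsilon\log9,0)$, which gives $\pi_0=(0.9,0.1)$. The segment from $0$ to $y_0$ is compact and positively invariant. At $t=0$, equation (7) below gives

$$-\dot D=J=0.4\log9<0.88,\qquad 2D=2\log\tfrac53>1.02.$$

Hence $\dot D\le-2D$ fails, although every hypothesis of the theorem holds.

### 5.2 COORDINATION GAME

This example shows that Proposition 1 is optimal. It is the familiar two-action pitchfork (cf. Wang, 2026).

Two players each receive $\lambda$ if their actions agree and $0$ otherwise. For a difference of policies $d=(d^1,d^2)$, the left side of (4) is $2\lambda\,d^1\cdot d^2\le\lambda\|d\|^2$. The game is therefore globally $\lambda$-hypomonotone.

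Start both players with the same score, and put $z=(y^1(1)-y^1(2))/\epsilon$, with $z_0\ne0$. Then

$$\dot z=\frac\lambda\epsilon\tanh\frac z2-z,\qquad \|\pi_t-p\|^2=\tanh^2\frac{z_t}2.$$

For $\epsilon\ge\lambda/2$, we have $z_t\to0$ and $\dot z_t/z_t\to-(1-\lambda/(2\epsilon))$. The squared distance thus decays with exponent exactly $2-\lambda/\epsilon$, and convergence is no longer linear at $\epsilon=\lambda/2$. For $\epsilon<\lambda/2$, the rest point is unstable.

## 6 CONCLUSION

The linear convergence of single-round DRDA follows from differentiating a KL divergence and comparing it with its symmetrization (Theorem 1). The argument reaches the exponent stated by Lu et al. (2025) and extends to the optimal one (Proposition 1). The NE guarantees follow separately from an upper bound on advantage values (Theorem 2).

**Limitation & Future work.** Our rate concerns continuous time, and its prefactor depends on the smallest action probability at the rest point. Like the original result, Theorem 2(c) assumes that the multi-round sequence converges. We do not give conditions that ensure this.

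## REFERENCES

C. Domingo-Enrich and A.-A. Pooladian. An explicit expansion of the Kullback-Leibler divergence along its Fisher-Rao gradient flow. arXiv:2302.12229, 2023.

B. Gao and L. Pavel. On passivity, reinforcement learning and higher-order learning in multi-agent finite games. *IEEE Transactions on Automatic Control*, 2021. arXiv:1808.04464.

B. Gao and L. Pavel. Continuous-time convergence rates in potential and monotone games. *SIAM Journal on Control and Optimization*, 2022. arXiv:2011.10682.

J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

S. Leonardos, G. Piliouras, and K. Spendlove. Exploration-exploitation in multi-agent competition: Convergence with bounded rationality. *NeurIPS*, 2021. arXiv:2106.12928.

D. S. Leslie and E. J. Collins. Individual Q-learning in normal form games. *SIAM Journal on Control and Optimization*, 2005.

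R. Lu, Y. Zhu, and D. Zhao. Divergence-regularized discounted aggregation: Equilibrium finding in multiplayer partially observable stochastic games. *ICLR*, 2025.

P. Mertikopoulos and Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, 2019.

T. Nishiyama and I. Sason. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. arXiv:2004.11197, 2020.

J. Perolat et al. From Poincaré recurrence to convergence in imperfect information games: Finding equilibrium via regularization. *ICML*, 2021.

L. Praly and Y. Wang. Stabilization in spite of matched unmodeled dynamics and an equivalent definition of input-to-state stability. *Mathematics of Control, Signals, and Systems*, 1996.

S. Srinivasan, M. Lanctot, V. Zambaldi, J. Pérolat, K. Tuyls, R. Munos, and M. Bowling. Actor-critic policy optimization in partially observable multiagent environments. *NeurIPS*, 2018. arXiv:1810.09026.

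T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. *NIPS*, 2007.

## A OMITTED PROOFS

### A.1 PROOF OF LEMMA 1

*Proof.* Let $s(a)=b(x,a)e^{y(x,a)/\epsilon}/Z_x$. For every distribution $\mu$,

$$\sum_a\mu(a)y(x,a)-\epsilon D_{\mathrm{KL}}(\mu\,\|\,b(x,\cdot))=\epsilon\log Z_x-\epsilon D_{\mathrm{KL}}(\mu\,\|\,s).$$

Since $\log r\le r-1$ with equality only at $r=1$, the last divergence is non-negative and vanishes only at $\mu=s$. $\square$

### A.2 PROOF OF LEMMA 2

*Proof.* Put $d=q-p$. For $\theta\in[0,1]$, let $p_\theta=p+\theta d$ and $G(\theta)=\langle d,d/p_\theta\rangle$. Since $\langle1,d\rangle=0$,

$$\partial_\theta\langle d,\log p_\theta\rangle=G(\theta),\qquad -\partial_\theta\langle p,\log p_\theta\rangle=\langle\theta d-p_\theta,\,d/p_\theta\rangle=\theta G(\theta).$$

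Integrating gives

$$J=\int_0^1G(\theta)\,\mathrm d\theta,\qquad D=\int_0^1\theta\,G(\theta)\,\mathrm d\theta.\tag{6}$$

The entries of $p_\theta$ lie in $(0,1]$, so $G\ge\|d\|^2$. By (6), this proves $\|d\|^2\le\min\{J,2D\}$.

In particular, $|d|/p\le c\sqrt D$ entrywise. The identity $1/p-1/p_\theta=\theta(d/p)/p_\theta$ then gives $|G(\theta)-G(0)|\le c\sqrt D\,G(\theta)$. As $2\theta-1$ has integral zero and absolute value at most one,

$$2D-J=\int_0^1(2\theta-1)\big(G(\theta)-G(0)\big)\,\mathrm d\theta\le c\sqrt D\,J.\qquad\square$$

### A.3 PROOF OF THEOREM 1

*Proof.* Write $p=\pi_\epsilon$, $q=\pi_t$, and $\kappa=1-\lambda/\epsilon>0$. By Lemma 1, the vectors $\epsilon\log(q/p)$ and $y_t-y_\epsilon$ differ by an action-independent term. Hence they have the same inner product with $q-p$, and so do their time derivatives. Also $\langle q,\partial_t\log q\rangle=\langle1,\dot q\rangle=0$. Using $y_\epsilon=v(p)$, we obtain

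$$\begin{aligned}\epsilon\dot D&=\epsilon\langle q-p,\partial_t\log q\rangle=\langle q-p,\dot y_t\rangle\\&=\langle q-p,\,v(q)-v(p)-(y_t-y_\epsilon)\rangle=\langle q-p,\,v(q)-v(p)\rangle-\epsilon J.\end{aligned}\tag{7}$$

Both $p$ and $q$ lie in $\sigma(\Omega)$. By (4) and Lemma 2, the last inner product is at most $\lambda J$. Thus $\dot D\le-\kappa J$.

The function $s\mapsto se^{2c\sqrt s}$ is continuously differentiable on $[0,\infty)$, with derivative $(1+c\sqrt s)e^{2c\sqrt s}$. Since $D$ is smooth in $y$, the energy $\mathcal V$ is continuously differentiable, and Lemma 2 gives

$$\dot{\mathcal V}\le-\kappa(1+c\sqrt D)\,J\,e^{2c\sqrt D}\le-2\kappa De^{2c\sqrt D}=-2\kappa\mathcal V.$$

Therefore $\mathcal V(y_t)\le\mathcal V(y_0)e^{-2\kappa t}$. Finally, $\|\sigma(y)-p\|^2\le2D\le2\mathcal V(y)$ for every $y$, and $D=0$ when $\sigma(y)=p$. These facts give the remaining claims. $\square$

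### A.4 PROOF OF PROPOSITION 1

*Proof.* Use the notation of Appendix A.2 at one decision point. The entries of $d$ sum to zero, so each has absolute value at most $\frac12\sum_a|d(a)|$. Together with the Cauchy–Schwarz inequality, this gives

$$2\sum_ad(a)^2\le\Big(\sum_a|d(a)|\Big)^2\le\sum_a\frac{d(a)^2}{p_\theta(a)}.$$

Summing with weights and using (6), we get $2\|d\|^2\le J$. Appendix A.3 now applies with $\kappa=1-\lambda/(2\epsilon)$. $\square$

### A.5 PROOF OF LEMMA 3

*Proof.* Take all expectations under $(\mu^i,\pi^{-i})$. Let $h_k$ be the history at step $k$, and let $r_{k+1}$ be the next reward of player $i$. By definition,

$$\mathbb E\big[r_{k+1}+\gamma V^i_\pi(h_{k+1})-V^i_\pi(h_k)\,\big|\,h_k,a_k\big]=A^i_\pi(h_k,a_k).$$

Multiply by $\gamma^k$, take expectations, and sum over $k<T$. The values telescope. The terminal term vanishes because either $V^i_\pi(h_T)=0$, or $\gamma<1$ and the values are bounded. Hence

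$$u^i(\mu^i,\pi^{-i})-u^i(\pi)=\mathbb E\sum_{k<T}\gamma^kA^i_\pi(h_k,a_k).$$

For $h\in I$, the probability that $(h_k,a_k)=(h,a)$ is $\beta^i_\pi(h)$ times a factor depending only on $(I,a)$. Thus only $\pi$-accessible sets occur, and (5) gives $\mathbb E[A^i_\pi(h_k,a_k)\mid I_k,a_k]=v(\pi)(I_k,a_k)$. $\square$

### A.6 PROOF OF THEOREM 2

*Proof.* Since $V^i_\pi(h)$ is the $\pi$-average of $Q^i_\pi(h,\cdot)$, we have $\sum_a\pi(I,a)v(\pi)(I,a)=0$ at every $\pi$-accessible $I$.

(a) Here this average equals $\max_av(\pi)(I,a)$. Thus $v(\pi)\le0$ on $\pi$-accessible sets, and Lemma 3 shows that no deviation is profitable.

(b) At a rest point, Lemma 1 gives $v(\pi_\epsilon)=\epsilon\log(\pi_\epsilon/b)+\epsilon\log Z_x$ at each $x$. Averaging under $\pi_\epsilon(x,\cdot)$ shows that $\log Z_x=-D_{\mathrm{KL}}(\pi_\epsilon(x,\cdot)\,\|\,b(x,\cdot))\le0$. Hence, entrywise,

$$v(\pi_\epsilon)\le\epsilon\log\frac{\pi_\epsilon}{b}\le\epsilon\log\mathcal K.\tag{8}$$

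Apply Lemma 3 and sum over the players.

(c) We adapt the classical argument that limits of interior replicator orbits are equilibria (Hofbauer & Sigmund, 1998). Summing the first inequality in (8) over rounds gives, for every $L$,

$$\sum_{l=1}^Lv(\pi^{(l)})\le\epsilon\log\frac{\pi^{(L)}}{\pi^{(0)}}\le\epsilon\log\frac1{\pi^{(0)}}.\tag{9}$$

Suppose that $\pi^{(l)}\to\bar\pi$, and let $I$ be $\bar\pi$-accessible. Each $\beta^i_\pi(h)$ is a polynomial in $\pi$, and each $A^i_\pi(h,a)$ is a uniformly convergent sum of polynomials. So (5) is continuous at $\bar\pi$, and $v(\pi^{(l)})(I,a)\to v(\bar\pi)(I,a)$.

A positive limit would contradict (9). Hence $v(\bar\pi)\le0$ on all $\bar\pi$-accessible sets, and Lemma 3 shows that $\bar\pi$ is an NE. $\square$
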